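# Gap Growth and Metric Subregularity for Maximal Monotone Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** A convex function grows like the $p$-th power of the distance to its minimizers exactly when its subdifferential is metrically subregular with exponent $1/(p-1)$. We determine what remains of this principle for an arbitrary maximal monotone operator on $\mathbb R^n$, with the Fitzpatrick gap function in place of the objective. At relative interior points of a bounded solution set, and so at every unique solution, the equivalence holds for all $p>2$. For $p=2$ it holds for semialgebraic operators, while in general one logarithmic factor, and no more, can be lost. These facts follow from a single dimension-free inequality, which also applies to the duality gap of a convex program. We then consider Lipschitz monotone variational inequalities on compact convex sets, with a unique solution and a quadratically growing gap. Once the condition number is large enough, the number of evaluations that deterministic methods need, uniformly in the dimension, to come within $\varepsilon$ of the solution has exact order $\log^2(1/\varepsilon)$.

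**Keywords** Maximal monotone operator · Fitzpatrick function · gap functions · metric subregularity · error bounds · oracle complexity

**Mathematics Subject Classification** 47H05 · 49J53 · 90C33 · 90C60

## 1 Introduction

Error bounds for convex minimization come in two forms. One estimates the distance to the solution set by the excess of the objective, and the other by the size of a subgradient. The first is usually easier to verify, while the second drives the analysis of algorithms. Their equivalence, proved by Aragón Artacho and Geoffroy [1] and developed in [2,3], is now a basic tool.

A monotone inclusion $0\in T(x)$ has no objective. Borwein and Dutta [4] proposed as a substitute the convex gap function $G_T$, obtained from the Fitzpatrick function [5], and looked for error bounds in terms of it. Their local bound requires metric regularity and a further qualification condition, and their global bound requires strong monotonicity. The strong Fitzpatrick inequality and its refinements [6,7,8] make it easy to show that subregularity of $T$ implies growth of $G_T$. Our subject is the converse.

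There is good reason to doubt such a converse. The gap at a point may be created by test points far away from it, whereas subregularity is local. On a bounded domain, the direct estimate turns growth of order $p$ into subregularity with exponent only $1/p$. The analyses of restarted methods in [9,10] avoid this loss by assuming growth of a different gap, in which distant test points are excluded or penalized. Marcotte and Zhu [11] characterize linear growth under a strengthened form of pseudomonotonicity. For certain conic programs with unique solutions, error bounds for the optimality system are characterized by second-order conditions and constraint qualifications [12,13]. With several solutions, such a bound can fail even for semidefinite programs [14]. We know of no earlier converse, beyond the direct estimate, for general monotone operators.

We show that the loss is at most logarithmic at relative interior solutions. In its simplest form our result reads as follows. Suppose that $\bar x$ is the only solution and that $\operatorname{dom}T$ lies in the ball of radius $R$ about $\bar x$. Suppose also that $G_T(x)\ge\varphi(\|x-\bar x\|)$ on this ball, for a convex growth function $\varphi$. Then

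$$\|x-\bar x\|\le 24\int_0^R\min\Big\{1,\frac{\|v\|}{\varphi'(r)}\Big\}\,dr\qquad\text{whenever } v\in T(x).$$

For every $\varphi$ this is optimal up to the numerical constant, already in the plane.

When the growth is quadratic and the solution is unique, this improves the complexity of the restarted extragradient method from the $O(1/\varepsilon)$ given by the direct estimate to $O(\log^2(1/\varepsilon))$. We also prove that no deterministic method does better uniformly in the dimension. Thus the linear rate known for convex minimization is out of reach, even for smooth convex–concave games.

Section 2 fixes the setting and puts the Fitzpatrick gap and the duality gap in a common form. Section 3 proves the main inequality and its optimality. Section 4 treats growth of order $p$ and convex programs, and Section 5 gives the two complexity bounds. The examples of Section 6 mark the limits of the results. One computation and the statement of the minimax theorem are placed in an Appendix.

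## 2 Monotone Inclusions and Gap Functions

### 2.1 Monotone Inclusions

Throughout, $T:\mathbb R^n\rightrightarrows\mathbb R^n$ is maximal monotone and $S:=T^{-1}(0)$ is nonempty. We write $d_S$ for the distance to the closed convex set $S$, and $B_\rho(x)$ for a closed ball. We use the following standard facts [15, Chapter 12].

- The resolvent $J_\lambda:=(I+\lambda T)^{-1}$, $\lambda>0$, is single-valued and everywhere defined. It satisfies $\|J_\lambda x-s\|^2+\|x-J_\lambda x\|^2\le\|x-s\|^2$ for $s\in S$.
- If $S$ is bounded, then $T^{-1}$ has nonempty and uniformly bounded values near $0$.
- A continuous monotone map $F:\mathbb R^n\to\mathbb R^n$ is maximal monotone. It is onto if $\|F(x)\|\to\infty$ as $\|x\|\to\infty$.

The gap function of [4] is

$$G_T(x):=\sup_{(y,y^*)\in\operatorname{gph}T}\langle y^*,x-y\rangle .$$

Testing with $y=J_\lambda x$ and $y^*=(x-y)/\lambda$ gives the inequality of [6,7],

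$$G_T(x)\ge\|x-J_\lambda x\|^2/\lambda .\tag{1}$$

Let $\bar x\in S$. A function $g$ has *growth of order $p$* at $\bar x$ iff, for some $\mu>0$, we have $g\ge\mu\,d_S^{\,p}$ near $\bar x$. The operator $T$ is *subregular with exponent $q$* at $\bar x$ iff, for some $k>0$, we have $d_S(x)\le k\|v\|^q$ whenever $x$ is near $\bar x$ and $v\in T(x)$. The case $q=1$ is *metric subregularity*.

### 2.2 Variational Inequalities and Convex Programs

(a) Let $C$ be closed and convex, and let $F$ be continuous and monotone on $C$. Then $T=F+N_C$ is maximal monotone, and its zeros are the solutions of the variational inequality $VI(F,C)$. Here $G_T(x)=\sup_{y\in C}\langle F(y),x-y\rangle$ for $x\in C$, and $G_T=+\infty$ outside $C$.

(b) Let $\Phi$ be a proper, closed and convex function of two vector variables. The primal problem minimizes $\Phi(u,0)$ and the dual problem maximizes $-\Phi^*(0,w)$. The *optimality operator* $T_\Phi$ is defined by

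$$(u^*,w^*)\in T_\Phi(u,w)\iff(u^*,w)\in\partial\Phi(u,w^*).$$

It is maximal monotone, being a partial inverse of $\partial\Phi$. If it has a zero, then the two optimal values agree and $S$ is the product of the two solution sets.

(c) Let $K$ be continuously differentiable and convex–concave on a closed convex set $C=C_1\times C_2$. The *game* $K$ is case (a) with $F=(\nabla_uK,-\nabla_wK)$. It is also case (b), with $\Phi(u,y)=\sup_{w\in C_2}\{K(u,w)+\langle w,y\rangle\}$ for $u\in C_1$ and $\Phi=+\infty$ otherwise.

### 2.3 Certificates

Let $W_T$ be the convex hull of the triples $(y,y^*,\langle y,y^*\rangle)$ with $y^*\in T(y)$. We call a convex set $W\supset W_T$ a *certificate set* iff

$$\langle a,b'\rangle+\langle a',b\rangle\le c+c'\qquad\text{for all }(a,b,c),\,(a',b',c')\in W.\tag{2}$$

Its gap function is

$$g_W(x):=\sup_{(a,b,c)\in W}\{\langle b,x\rangle-c\}.$$

We have $g_W\ge G_T$, and (2) shows that $g_W=0$ on $S$. Once $\bar x\in S$ is fixed, we write $g_W^R$ for the same supremum restricted to $\|a-\bar x\|\le R$. The substitution $(a,b,c)\mapsto(a-\bar x,b,c-\langle b,\bar x\rangle)$ preserves (2), so we may always take $\bar x=0$.

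There are two main examples.

First, $W_T$ is a certificate set. Indeed, on points of the graph (2) is monotonicity, and (2) is affine in each triple. Its gap function is $G_T$. Moreover, $g_{W_T}^R$ dominates the usual restricted gap, in which $y$ ranges over $B_R(\bar x)$.

Second, in case (b) take

$$W_\Phi:=\{(a,b,c):\ \Phi(a_1,b_2)+\Phi^*(b_1,a_2)\le c\}.$$

Two applications of the Fenchel–Young inequality give (2), and its equality case gives $W_\Phi\supset W_{T_\Phi}$. The gap function is the duality gap $\Phi(u,0)+\Phi^*(0,w)$. In case (c), every $(a,b,c)\in W_\Phi$ has $a\in C$.

## 3 From Gap Growth to Error Bounds

A *growth function* on $[0,\rho]$ is a continuous convex function $\varphi$ with $\varphi(0)=0$ and $\varphi(r)>0$ for $r>0$. With $\varphi'$ its right derivative, we put

$$\omega(t):=\int_0^\rho\min\Big\{1,\frac t{\varphi'(r)}\Big\}dr,\qquad \psi(t):=\max_{0\le r\le\rho}\{tr-\varphi(r)\}=\int_0^\rho(t-\varphi'(r))_+\,dr .$$

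The function $\omega$ is nondecreasing, and $\omega(ct)\le c\,\omega(t)$ for $c\ge1$. When $\varphi(r)=\mu r^p$ and $\tau:=(t/p\mu)^{1/(p-1)}$, integration gives

$$\omega(t)\le\frac{p-1}{p-2}\,\tau\quad(p>2),\qquad\qquad\omega(t)=\tau\log\frac{e\rho}\tau\quad(p=2,\ \tau\le\rho).\tag{3}$$

**Theorem 3.1 (Main inequality)** *Let $W$ be a certificate set, let $\bar x\in S$ and $0<\rho\le R$, and let $\varphi$ be a growth function on $[0,\rho]$. Assume that*

$$\operatorname{aff}S\cap B_\rho(\bar x)\subset S\qquad\text{and}\qquad g_W^R\ge\varphi\circ d_S\ \text{ on }B_\rho(\bar x).\tag{4}$$

*Put $\Lambda:=R/\rho$, and let $v\in T(x)$.*

*i) If $S=\{\bar x\}$ and $\|x-\bar x\|\le R$, then $\|x-\bar x\|\le24\Lambda\,\omega(\|v\|)$.*

*ii) In general, if $\|x-\bar x\|\le\rho/2$, then $d_S(x)\le75\Lambda^2\,\omega(\|v\|)$.*

For the proof we take $\bar x=0$. Let $Y:=\operatorname{aff}S$, and let $P$ and $Q$ be the orthogonal projections onto $Y$ and $Y^\perp$. By (4), $d_S(x)=\|Qx\|$ on $B_\rho(0)$. Comparing with $(0,0,0)$ in (2) shows that $c\ge0$ on $W$.

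The idea is to turn the growth of the gap into a substitute $\xi\mapsto a_\xi$ for $T^{-1}$, and to show that monotonicity makes it nearly homogeneous.

**Lemma 3.1** *Assume (4). Let $\theta:(0,\infty)\to(0,\infty)$ be nondecreasing, with $s\theta(s)>\Lambda\psi(s)$ for all $s>0$. Then there are vectors $a_\xi\in B_R(0)$, indexed by $\xi\in Y^\perp\setminus\{0\}$, such that*

$$\langle a_\xi,\zeta\rangle+\langle a_\zeta,\xi\rangle\le\|\xi\|\theta(\|\xi\|)+\|\zeta\|\theta(\|\zeta\|),\tag{5}$$

$$\langle x,\xi\rangle\le\|\xi\|\theta(\|\xi\|)+\langle x-a_\xi,v\rangle\qquad(v\in T(x),\ \|x\|\le R),\tag{6}$$

$$\|Q(2a_\xi+a_{-2\xi})\|\le5\,\theta(2\|\xi\|).\tag{7}$$

*Proof:* For $\xi\in Y^\perp$ and $\|x\|\le\rho$, we have

$$g_W^R(x)-\langle\xi,x\rangle\ge\varphi(\|Qx\|)-\|\xi\|\,\|Qx\|\ge-\psi(\|\xi\|).$$

Apply the minimax theorem (see the Appendix) to the function $\langle b-\xi,x\rangle-c$. This gives

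$$\inf\{c+\rho\|b-\xi\|:\ (a,b,c)\in W,\ \|a\|\le R\}\le\psi(\|\xi\|).\tag{8}$$

Since $c\ge0$ and $\Lambda\ge1$, we can choose $(a_\xi,b_\xi,c_\xi)\in W$ with $\|a_\xi\|\le R$ and

$$c_\xi+R\|b_\xi-\xi\|\le\|\xi\|\theta(\|\xi\|).$$

Write (2) for the triples attached to $\xi$ and $\zeta$, and replace $b_\xi,b_\zeta$ by $\xi,\zeta$. The error is at most $R\|b_\xi-\xi\|+R\|b_\zeta-\zeta\|$, which proves (5). Using $(x,v,\langle x,v\rangle)$ as the second triple proves (6) in the same way.

Now let $s=\|\xi\|$, and take any $\zeta\in Y^\perp$ with $\|\zeta\|=2s$. By (5),

$$\langle a_{-2\xi},\zeta\rangle-2\langle a_\zeta,\xi\rangle\le4s\theta(2s),\qquad 2\langle a_\xi,\zeta\rangle+2\langle a_\zeta,\xi\rangle\le6s\theta(2s).$$

On adding, the terms containing $a_\zeta$ cancel. Taking the supremum over $\zeta$ gives (7). □

*Proof of Theorem 3.1:* Let $\eta(s)$ be the measure of $\{r\in(0,\rho):\varphi'(r)<s\}$. Then $\psi(s)\le s\eta(s)$ and $\eta\le\omega$. We apply the lemma with $\theta=\Lambda(\eta+\epsilon)$, where $\epsilon>0$.

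By (7), $\|Qa_\xi\|\le\frac12\|Qa_{-2\xi}\|+\frac52\theta(2\|\xi\|)$. As the vectors $a_\xi$ are bounded, iteration yields

$$\|Qa_\xi\|\le5\sum_{j\ge1}2^{-j}\theta(2^j\|\xi\|).$$

For fixed $r$, the sum of $2^{-j}$ over those $j\ge1$ with $\varphi'(r)<2^j\|\xi\|$ is at most $\min\{1,2\|\xi\|/\varphi'(r)\}$. Integrating in $r$, we obtain

$$\|Qa_\xi\|\le5\Lambda\big(\omega(2\|\xi\|)+\epsilon\big).\tag{9}$$

Put $t=\|v\|$ and $d=\|Qx\|$. We may assume that both are positive.

In case i) we have $Q=I$. Taking $\xi=2tx/d$ in (6) gives $2td\le2t\theta(2t)+td+t\|a_\xi\|$. Use (9) and let $\epsilon\to0$. Then

$$d\le2\Lambda\omega(2t)+5\Lambda\omega(4t)\le24\Lambda\,\omega(t).$$

In case ii), the point $Px+h$ belongs to $S$ for every $h\in Y$ with $\|h\|\le\rho/2$. Monotonicity gives $\langle v,Qx-h\rangle\ge0$, so $\|Pv\|\le2td/\rho$. Therefore

$$\langle x-a_\xi,v\rangle\le td+t\|Qa_\xi\|+(R+\rho/2)\|Pv\|\le t\|Qa_\xi\|+4\Lambda td .$$

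Taking $\xi=5\Lambda t\,Qx/d$ in (6) now gives $\Lambda d\le5\Lambda\theta(5\Lambda t)+\|Qa_\xi\|$. As before,

$$d\le5\Lambda\omega(5\Lambda t)+5\omega(10\Lambda t)\le75\Lambda^2\omega(t).\qquad\square$$

**Remark 3.1** The passage from (7) to (9) is the dyadic summation behind Marchaud's inequality and Zygmund's $t\log(1/t)$ modulus of continuity; see [16, Chapter 2]. The point here is that a lower bound for a single convex function, together with monotonicity, supplies the vector estimate (7). ◇

The modulus $\omega$ cannot be improved for any growth function.

**Theorem 3.2 (Optimality)** *For every growth function $\varphi$ on $[0,\rho]$ there is a maximal monotone $T$ on $\mathbb R^2$ with the following properties: $S=\{0\}$, $\operatorname{dom}T\subset B_\rho(0)$, $G_T(x)\ge\varphi(\|x\|)$ on $B_\rho(0)$, and every $v\in\mathbb R^2$ belongs to $T(x)$ for some $x$ with $\|x\|\ge\omega(\|v\|)/6$.*

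*Proof:* Identify $\mathbb R^2$ with $\mathbb C$. The inverse of the monotone operator $x\mapsto-ix+N_{B_1(0)}(x)$ is the continuous map

$$V(v)=\frac{\sqrt{(|v|^2-1)_+}+i}{\max\{1,|v|^2\}}\;v .$$

It satisfies $|V(v)|=\min\{1,|v|\}$ and $\langle V(v),v\rangle=\sqrt{(|v|^2-1)_+}$. Define

$$U(v):=\frac12\int_0^\rho V\Big(\frac v{2\varphi'(r)}\Big)dr,\qquad T:=U^{-1}.$$

The map $U$ is continuous and monotone, with $U(0)=0$ and $|U|\le\rho$. For $|v|=t$,

$$\langle U(v),v\rangle=\frac12\int_0^\rho\sqrt{(t^2-4\varphi'(r)^2)_+}\,dr\le\psi(t),$$

because $t/2\le t-\varphi'(r)$ wherever the integrand is positive. Hence $G_T(x)\ge\sup_{t\ge0}\{t|x|-\psi(t)\}=\varphi(|x|)$ for $|x|\le\rho$.

Finally, each value of the integrand defining $U(v)$ is $v$ times a number in the first quadrant. So $|U(v)|\ge\omega(t/2)/(2\sqrt2)\ge\omega(t)/6$. □

## 4 Growth of Order $p$ and Metric Subregularity

### 4.1 Bounded Solution Sets

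We first remove the restriction on the test points.

**Lemma 4.1** *Let $S$ be bounded and $\bar x\in\operatorname{ri}S$. If $g_W$ has growth of order $p>1$ at $\bar x$, then (4) holds with $\varphi(r)=\mu r^p$, for some $\mu$, $\rho$ and $R$.*

*Proof:* Take $\bar x=0$. Choose $\mu$ and $\rho$ so that (4) holds with $g_W$ in place of $g_W^R$. Let $\xi\in Y^\perp$ with $\|\xi\|\le p\mu\rho^{p-1}$, and let $0<\epsilon<1$. The argument leading to (8) provides $(a,b,c)\in W$ with

$$c+\rho\|b-\xi\|\le\psi(\|\xi\|)+\epsilon .$$

Since $c\ge0$, both $b$ and $c$ are bounded independently of $\xi$ and $\epsilon$.

As $S$ is bounded, there are $\delta>0$ and points $y_j^\pm$ with $\pm\delta e_j\in T(y_j^\pm)$, where $e_1,\dots,e_n$ is the standard basis. By (2),

$$\pm\delta\langle a,e_j\rangle\le c+\langle y_j^\pm,\pm\delta e_j-b\rangle .$$

Thus $\|a\|\le R$, for some $R\ge\rho$ independent of $\xi$ and $\epsilon$. It follows that $g_W^R(x)\ge\langle\xi,x\rangle-\psi(\|\xi\|)$ on $B_\rho(0)$. Maximizing over the admissible $\xi$ gives $g_W^R(x)\ge\varphi(\|Qx\|)$. □

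**Theorem 4.1** *Let $S$ be bounded and $\bar x\in\operatorname{ri}S$. Let $g=g_W$ for a certificate set $W$, for instance $g=G_T$.*

*i) For $p>2$, the function $g$ has growth of order $p$ at $\bar x$ if and only if $T$ is subregular at $\bar x$ with exponent $1/(p-1)$.*

*ii) Metric subregularity at $\bar x$ implies growth of order 2. Conversely, growth of order 2 implies that, for some $k$,*
$$d_S(x)\le k\|v\|\log(1/\|v\|)$$
*for all $(x,v)\in\operatorname{gph}T$ near $(\bar x,0)$ with $v\neq0$.*

*iii) If $\operatorname{gph}T$ is semialgebraic, then the following are equivalent: growth of order 2 at $\bar x$; metric subregularity at $\bar x$; the existence of $\alpha<1$ with $d_S(J_1x)\le\alpha\,d_S(x)$ near $\bar x$.*

*Proof:* Let $p\ge2$, and suppose that $d_S(y)^{p-1}\le k\|y^*\|$ whenever $y$ is near $\bar x$ and $y^*\in T(y)$. Take $x$ near $\bar x$ with $d:=d_S(x)>0$. Put $\lambda=k(d/2)^{2-p}$ and $y=J_\lambda x$, and note that $\|y-\bar x\|\le\|x-\bar x\|$.

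If $\|x-y\|<d/2$, then $d_S(y)>d/2$. Hence $\|x-y\|\ge\lambda\,d_S(y)^{p-1}/k>d/2$, which is absurd. So $\|x-y\|\ge d/2$, and (1) gives $g(x)\ge(d/2)^p/k$.

The converse statements in i) and ii) follow from Lemma 4.1, Theorem 3.1 and (3).

For iii), assume growth of order 2 and consider

$$M(t):=\sup\{d_S(x):\ \|x-\bar x\|\le\rho/2,\ v\in T(x),\ \|v\|\le t\}.$$

This function is bounded and semialgebraic. So either it vanishes near $0$, or $M(t)\sim ct^\beta$ as $t\downarrow0$, with $c>0$. Theorem 3.1 gives $M(t)=O(t\log(1/t))$, which forces $\beta\ge1$. Thus $T$ is metrically subregular.

Next, metric subregularity gives $d_S(J_1x)\le k\|x-J_1x\|$ near $\bar x$. Together with $d_S(J_1x)^2+\|x-J_1x\|^2\le d_S(x)^2$, this yields the contraction property. Finally, that property gives $\|x-J_1x\|\ge(1-\alpha)d_S(x)$, and (1) gives growth of order 2. □

### 4.2 Unique Solutions

At a unique solution, the orders $1<p\le2$ also have exact descriptions. Below order 2, growth forces $T^{-1}$ to be skew and linear to first order.

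**Theorem 4.2** *Let $S=\{\bar x\}$, and let $g=g_W$ for a certificate set $W$.*

*i) The function $g$ has growth of order 2 if and only if, for some $k$, we have $\langle v,x-\bar x\rangle\le k\|v\|^2$ on $\operatorname{gph}T$ near $(\bar x,0)$.*

*ii) For $1<p<2$, it has growth of order $p$ if and only if there are $k$ and a skew-symmetric matrix $A$ such that $\|x-\bar x-Av\|\le k\|v\|^{1/(p-1)}$ on $\operatorname{gph}T$ near $(\bar x,0)$.*

*Proof:* Take $\bar x=0$ and put $q=1/(p-1)$.

Either condition gives $\langle v,y\rangle\le k\|v\|^{q+1}$ on the graph near $(0,0)$. For small $v$, the set $T^{-1}(v)$ is nonempty, and it is close to $0$ because the graph is closed and $T^{-1}$ is locally bounded. Hence $g(x)\ge\langle v,x\rangle-k\|v\|^{q+1}$. The choice $v=c\|x\|^{p-2}x$, with $c>0$ small, proves growth.

Conversely, assume growth. By Lemma 4.1 we may use Lemma 3.1 with $Q=I$ and $\theta(s)=Cs^q$, for a large constant $C$.

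For i), apply (5) to the pairs $(\xi,-\xi)$ and $(-\xi,-\xi)$. Adding the first inequality to half of the second gives $-\langle a_\xi,\xi\rangle\le3C\|\xi\|^2$. Now (6) with $\xi=2v$ yields $\langle x,v\rangle\le10C\|v\|^2$.

For ii) we use the limiting argument of Hyers [17]. Put $A_j(\xi):=(-2)^ja_{(-2)^{-j}\xi}$. By (7),

$$\|A_{j+1}(\xi)-A_j(\xi)\|\le5C\,2^{j(1-q)}\|\xi\|^q .$$

Since $q>1$, the limit $A(\xi)$ exists. It satisfies $A(-2\xi)=-2A(\xi)$ and $\|a_\xi-A(\xi)\|\le C'\|\xi\|^q$.

Apply (5) to $(-2)^{-j}\xi$ and $(-2)^{-j}\zeta$, multiply by $4^j$ and pass to the limit. We get $\langle A(\xi),\zeta\rangle+\langle A(\zeta),\xi\rangle\le0$. Replacing $\xi$ by $-2\xi$ shows that equality holds. So $A$, extended by $A(0)=0$, is linear and skew-symmetric. Inequality (6) now implies

$$\langle x-Av,\xi-v\rangle\le C\|\xi\|^{q+1}+C'\|\xi\|^q\|v\|.$$

Taking the supremum over $\|\xi-v\|=\|v\|/2$ completes the proof. □

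### 4.3 Convex Programs

The next result reduces the error bound for the coupled optimality system to two separate scalar conditions. It needs no smoothness and no second-order regularity of the constraints.

**Corollary 4.1** *Suppose that $T_\Phi$ has a nonempty and bounded set of zeros, and let $(\bar u,\bar w)$ lie in its relative interior. Let $p>2$, or let $p=2$ and $\Phi$ be semialgebraic. Then the following are equivalent.*

*i) The operator $T_\Phi$ is subregular at $(\bar u,\bar w)$ with exponent $1/(p-1)$.*

*ii) Near $\bar u$ and $\bar w$ respectively, each of the functions $\Phi(\cdot,0)$ and $\Phi^*(0,\cdot)$ exceeds its minimum by at least a positive multiple of the $p$-th power of the distance to its set of minimizers.*

*For $p=2$ and arbitrary $\Phi$, condition ii) implies the logarithmic bound of Theorem 4.1 ii).*

*Proof:* The duality gap is the sum of the two excesses, and $S$ is the product of the two sets of minimizers. So ii) says exactly that $g_{W_\Phi}$ has growth of order $p$. Apply Theorem 4.1, noting that $T_\Phi$ is semialgebraic when $\Phi$ is. □

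## 5 Complexity of Variational Inequalities with a Growing Gap

Fix $p\ge2$ and $L,\mu,D>0$. We consider all problems $VI(F,C)$, in all dimensions, in which $C$ is compact and convex with diameter at most $D$, the map $F$ is monotone and $L$-Lipschitz on $C$, and a solution $\bar x$ satisfies

$$\sup_{y\in C}\langle F(y),x-y\rangle\ge\mu\|x-\bar x\|^p\qquad(x\in C).\tag{10}$$

In particular, the solution is unique.

A deterministic method is given $C$ and the parameters. It evaluates $F$ at adaptively chosen points and then returns a point. Let $N(\varepsilon)$ be the least number of evaluations with which some such method comes within $\varepsilon$ of $\bar x$ on every problem of the class. Put

$$\kappa:=\frac L{\mu D^{p-2}},\qquad\Gamma(\varepsilon):=\begin{cases}\log^2(D/\varepsilon),&p=2,\\(D/\varepsilon)^{p-2},&p>2.\end{cases}$$

**Theorem 5.1** *There are positive constants $c_p$, $C_p$ and $\kappa_p$, depending only on $p$, with the following properties.*

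*i) If $\kappa\ge1$ and $\varepsilon\le D/2$, then $N(\varepsilon)\le C_p\,\kappa\,\Gamma(\varepsilon)$.*

*ii) If $\kappa\ge\kappa_p$ and $\varepsilon/D$ is small enough in terms of $\kappa$ and $p$, then $N(\varepsilon)\ge c_p\,\kappa\,\Gamma(\varepsilon)$. This remains true for games on a product of two balls.*

### 5.1 The Upper Bound

Let $T=F+N_C$, let $y^*\in T(y)$, and put $d=\|y-\bar x\|>0$. Theorem 3.1 i), with $\rho=R=D$, gives $d\le24\,\omega(\|y^*\|)$. We claim that

$$\|y^*\|\ge\sigma(d)\,d,\qquad\sigma(d):=\begin{cases}\dfrac{\mu}{108\log(eD/d)},&p=2,\\[2mm] c\,\mu\,d^{p-2},&p>2,\end{cases}\tag{11}$$

where $c>0$ depends only on $p$.

For $p>2$ this follows at once from (3). For $p=2$ put $\tau=\|y^*\|/2\mu$; we may assume that $\tau\le D$. Then $d\le24\tau\log(eD/\tau)\le48\sqrt{D\tau}$. The outer inequality gives $\log(eD/\tau)\le9\log(eD/d)$, and the first one then gives (11).

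Starting from $x_0\in C$ with $\|x_0-\bar x\|\le r$, perform $k$ extragradient steps

$$z_j=P_C\big(x_j-F(x_j)/L\big),\qquad x_{j+1}=P_C\big(x_j-F(z_j)/L\big).$$

The two projection inequalities and the Lipschitz bound give the standard estimate (see [18])

$$\tfrac2L\langle F(z_j),z_j-y\rangle\le\|x_j-y\|^2-\|x_{j+1}-y\|^2\qquad(y\in C).$$

By monotonicity, the mean $\hat x$ of $z_0,\dots,z_{k-1}$ therefore satisfies

$$\langle y^*,\hat x-y\rangle\le\frac L{2k}\|x_0-y\|^2\qquad(y^*\in T(y)).\tag{12}$$

Suppose that $\delta:=\|\hat x-\bar x\|>r/2$. Put $\lambda=k/(18L)$, $y=J_\lambda\hat x$ and $y^*=(\hat x-y)/\lambda$. Then $\|x_0-y\|\le r+\delta\le3\delta$, so (12) gives $\|\hat x-y\|\le\delta/2$. Consequently

$$d:=\|y-\bar x\|\ge\delta/2>r/4\qquad\text{and}\qquad\|y^*\|\le18Ld/k.$$

As $\sigma$ is nondecreasing, this contradicts (11) if $k>18L/\sigma(r/4)$. So that many steps halve the bound $r$.

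Restart from $\hat x$ with $r=2^{-j}D$, $j=0,1,\dots$, until $r\le\varepsilon$. Stage $j$ costs $O(\kappa(j+1))$ evaluations if $p=2$, and $O(\kappa2^{j(p-2)})$ if $p>2$. Summing proves i). □

**Remark 5.1** For a game, the same proof works with $W_\Phi$ in place of $W_T$. Hence the upper bound also holds under the weaker assumption that the duality gap satisfies (10). ◇

### 5.2 The Lower Bound

We use bidiagonal couplings and adaptively chosen rotations, as in the lower bounds for linear problems in [19,20]. The additional ingredient, for $p=2$, is a coupling that weakens logarithmically near the solution while the gap keeps its quadratic growth.

Suppose that a method succeeds with $N$ evaluations. Put $k=3N+3$ and $m=2k$. Write $z=(u,w)\in\mathbb R^m\times\mathbb R^m$, and let $C$ be the product of the two unit balls. Define the shift $\Sigma$ by $\Sigma e_j=e_{j+1}$ for $j<m$ and $\Sigma e_m=0$, and put

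$$X(u,w):=(w,-u),\qquad Z(u,w):=(\Sigma^Tw,-\Sigma u).$$

Both maps are skew, $X$ is an isometry, and $\|Z\|\le1$. Hence

$$\|((1+\delta)X-Z)h\|\ge\delta\|h\|\qquad(\delta\ge0).\tag{13}$$

For each $\nu\in(0,1]$ we construct a game whose operator is $(p+2)$-Lipschitz on $C$. It satisfies (10) with $\mu$ equal to $\nu$ times a constant depending only on $p$. Rescaling $z$ and $F$ then produces every triple $(L,\mu,D)$ with $\kappa$ large enough. So it suffices to bound $N$ below by a multiple of $\Gamma(\varepsilon)/\nu$.

**Reduction to a subspace.** Let $V_j=\operatorname{span}\{e_1,\dots,e_j\}$. Our operators will map $V_j\times V_j$ into $V_{j+1}\times V_{j+1}$.

Present the method with the game $K(O^Tu,O^Tw)$, choosing the columns of the orthogonal matrix $O$ as the queries arrive. At the $i$-th query, add two columns so that both components of the query lie in the span of the first $3i-1$ columns, and then add one more column. The answer depends only on these $3i$ columns. Treat the output in the same way, and complete $O$ arbitrarily.

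Since the method succeeds on this game, the solution $\bar z$ of $K$ satisfies

$$\|z-\bar z\|\le\varepsilon\quad\text{for some }z\in V_{k-1}\times V_{k-1}.\tag{14}$$

**The case $p=2$.** Let $r=\sqrt\varepsilon\le1/2$, and define

$$\ell(z):=40+\frac12\log\frac{1+\|z\|^2}{r^2+\|z\|^2},\qquad\chi(z):=\frac{\langle u,w\rangle}{\ell(z)}+\frac{5(\|u\|^2-\|w\|^2)}{2\,\ell(z)^2}.\tag{15}$$

Then $40\le\ell\le\bar\ell:=40+\log(1/r)$. In the Appendix we check that $E:=(\nabla_u\chi,-\nabla_w\chi)$ satisfies

$$\|E'(z)-\ell^{-1}X-5\ell^{-2}I\|\le5\ell^{-2},\qquad E(z)=\ell^{-1}Xz+(d_1u,\,d_2w),\tag{16}$$

where $d_1,d_2$ are scalars depending on $z$, with $|d_i|\le6\ell^{-2}$.

Put $\beta=\nu r/(4\bar\ell)$ and

$$K(u,w):=\langle(I-\Sigma)u-\beta e_1,w\rangle+\nu\chi(z).$$

Its operator is $F(z)=(X-Z)z+(0,\beta e_1)+\nu E(z)$, which has the required action on the subspaces $V_j\times V_j$. By (13) and (16), $F$ is 3-Lipschitz and

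$$0\le\langle F'(z)h,h\rangle\le\frac{10\nu}{\ell^2}\|h\|^2,\qquad\|F'(z)h\|\ge\frac{3\nu}{4\ell}\|h\|,\qquad\|F(z)-F(0)\|\ge\frac{3\nu}{4\ell}\|z\|.\tag{17}$$

In particular $F$ is monotone, so $K$ is convex–concave. Since $F'$ has a uniformly bounded inverse, Hadamard's theorem shows that $F$ is a diffeomorphism of $\mathbb R^{2m}$. The last inequality in (17) gives $\|\bar z\|\le r/3$ for $\bar z=F^{-1}(0)$.

We verify (10). By (17), $\langle F'(z)h,h\rangle\le(18/\nu)\|F'(z)h\|^2$. This bounds the symmetric part of the derivative of $F^{-1}$. Integrating along the segment from $0$ to $v$, we get

$$\langle F^{-1}(v)-\bar z,v\rangle\le(18/\nu)\|v\|^2 .$$

Given $x\in C$, take $v=\nu(x-\bar z)/200$ and $y=F^{-1}(v)$. Then $\|F(y)-F(0)\|\le\nu/100+\beta<\nu/55$. As $\ell\le41$ outside the unit ball, (17) forces $\|y\|<1$, so $y\in C$. Finally,

$$\langle F(y),x-y\rangle\ge\frac\nu{200}\Big(1-\frac{18}{200}\Big)\|x-\bar z\|^2\ge\frac\nu{250}\|x-\bar z\|^2 .$$

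Now let $z=(u,w)$ be as in (14). Then $\|z\|\le r$, so $\ell(z)\ge\bar\ell/2$. Write $F(z)=(f,g)$, $\delta=\nu/\ell(z)$ and $u_0=\beta$. By (16), for $1\le j\le k$,

$$f_j=(1+\delta)w_j-w_{j+1}+\delta_1u_j,\qquad g_j=u_{j-1}-(1+\delta)u_j+\delta_2w_j,$$

with $|\delta_i|\le\delta$. Solve the first equation for $w_j$ and the second for $u_{j-1}$. For $s_j:=|u_j|+|w_{j+1}|$ we find

$$s_{j-1}\le(1+\delta)^2\big(s_j+|f_j|+|g_j|\big).$$

Since $s_k=0$, $s_0\ge\beta$ and $\|F(z)\|\le3r^2$, it follows that

$$\frac{\nu r}{4\bar\ell}\le3r^2\sqrt{2k}\,\exp(4\nu k/\bar\ell).$$

If $k\le\bar\ell^2/(8\nu)$, this implies $\nu^{3/2}\le6e^{20}\bar\ell^2\sqrt r$, which is false for small $r$. Therefore

$$3N+3>\frac{\bar\ell^2}{8\nu}\ge\frac{\log^2(1/\varepsilon)}{32\nu}.$$

**The case $p>2$.** Let $r=4\varepsilon\le1/2$, $\delta=\nu r^{p-2}$ and $h(u)=\frac1p(\|u\|-r)_+^p$. Take

$$K(u,w):=\langle((1+\delta)I-\Sigma)u-\beta e_1,w\rangle+\nu h(u)-\nu h(w).$$

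Put $\bar u_j=\beta(1+\delta)^{-j}$, with $\beta>0$ chosen so that $\|\bar u\|=r$, and let $\bar z=(\bar u,0)$. With $H(z)=h(u)+h(w)$, the operator is

$$F(z)=((1+\delta)X-Z)(z-\bar z)+\nu\nabla H(z).$$

It vanishes at $\bar z$, is $(p+2)$-Lipschitz on $C$, and has the required action on subspaces.

Let $d=\|z-\bar z\|$ and $s=(\max\{\|u\|,\|w\|\}-r)_+$. If $s\ge d/8$, then convexity of $H$ gives

$$d\,\|F(z)\|\ge\langle F(z),z-\bar z\rangle\ge\nu H(z)\ge\nu(d/8)^p/p .$$

If $s<d/8$, then $d\le\sqrt2(s+r)+r$ gives $d\le3r$ and $s\le r$. By (13),

$$\|F(z)\|\ge\delta d-\sqrt2\,\nu s^{p-1}\ge\delta d/2 .$$

In both cases $\|F(z)\|\ge c\nu d^{p-1}$, with $c>0$ depending only on $p$. In particular $F$ is onto.

Given $x\in C$ with $d=\|x-\bar z\|\in(0,2]$, choose $y$ with $F(y)=c\nu(d/4)^{p-1}(x-\bar z)/d$. Then $\|y-\bar z\|\le d/4$. Hence $y\in C$ and $\langle F(y),x-y\rangle\ge3c\nu(d/4)^p$, which is (10).

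Finally, since $m=2k$, (14) gives

$$\varepsilon^2\ge\sum_{j>k}\bar u_j^2\ge\tfrac12r^2(1+\delta)^{-2k}.$$

So $e^{2\delta k}\ge8$, and $3N+3\ge1/\delta=(4\varepsilon)^{2-p}/\nu$. This proves ii). □

## 6 Related Examples

**Example 6.1 (The logarithm occurs in convex programming)** Take $r=0$ and $m=1$ in (15), with $\chi(0)=0$. This is a variant of the classical function $uw\log(u^2+w^2)$, whose pure second derivatives are bounded while its mixed derivative is not.

By (16), the operator $E$ of the game $\chi$ on $\mathbb R\times\mathbb R$ is continuous, monotone and onto, and $0$ is its only zero. Moreover,

$$\langle E(z),z\rangle\le6\ell^{-2}\|z\|^2\le11\|E(z)\|^2 .$$

Hence $G_E(x)\ge\sup_v\{\langle v,x\rangle-11\|v\|^2\}=\|x\|^2/44$. The duality gap is at least as large, so both the primal and the dual problem have quadratic growth.

Nevertheless $\|E(z)\|\sim\|z\|/\log(1/\|z\|)$ as $z\to0$, and $E$ is not metrically subregular. Semialgebraicity cannot be dropped from Theorem 4.1 iii) or from Corollary 4.1. ◇

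**Example 6.2 (The relative boundary)** For $p\ge2$, consider the game $K(u,w)=w|u|^p$ on $[-1,1]\times[0,1]$. Here $S=\{0\}\times[0,1]$. The test point $(u/2,1)$ gives $G_T(u,w)\ge p|u/2|^p$, so there is growth of order $p$ at every solution.

However, $(0,-|u|^p)\in T(u,0)$. At the endpoint $(0,0)$ of $S$, no subregularity exponent above $1/p$ is possible. The exponent $1/p$ itself always follows from $G_T(x)\le D\|v\|$, which holds for $v\in T(x)$ when $\operatorname{dom}T$ has diameter $D$. Thus the direct estimate is optimal at relative boundary points. ◇

**Example 6.3 (Unbounded solution sets)** Take $K(u,w)=wu^4$ on $[-1,1]\times[0,\infty)$. The test points $(u/2,w')$, with $w'\to\infty$, show that $G_T=+\infty$ outside $S=\{0\}\times[0,\infty)$. So $G_T$ has growth of every order.

At the relative interior point $(0,1)$, the best subregularity exponent is only $1/3$. For unbounded $S$ one must therefore restrict the test points, as in Theorem 3.1. ◇

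Theorem 5.1 concerns unique solutions and deterministic methods. We do not know the optimal complexity when $\|x-\bar x\|$ is replaced by $d_S(x)$ in (10) for an arbitrary solution set. Example 6.2 shows that the estimate (11) is then no longer available.

## Appendix

We first prove (16). It suffices to consider $z\ne0$, and the computation is valid for $0\le r\le1$. From (15) we have $\nabla\ell(z)=\alpha z$ with $|\alpha|\,\|z\|^2\le1$, and also $\|z\|^2\|\nabla^2\ell(z)\|\le2$.

Write $\chi=\ell^{-1}q_1+5\ell^{-2}q_2$, where $q_1=\langle u,w\rangle$ and $q_2=\frac12(\|u\|^2-\|w\|^2)$. For $i=1,2$ we have $|q_i|\le\frac12\|z\|^2$ and $\|\nabla q_i\|=\|z\|$. The product rule gives

$$\|\nabla^2(\ell^{-i}q_i)-\ell^{-i}\nabla^2q_i\|\le2i\ell^{-i-1}+\tfrac12\big(2i\ell^{-i-1}+i(i+1)\ell^{-i-2}\big)\le4i\,\ell^{-i-1}.$$

Since $\ell\ge40$, the total error for $\chi$ is at most $4\ell^{-2}+40\ell^{-3}\le5\ell^{-2}$. Changing the sign of the second block row turns $\nabla^2q_1$ into $X$ and $\nabla^2q_2$ into $I$. This proves the first part of (16).

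The second part follows from

$$\nabla\chi=\ell^{-1}\nabla q_1+5\ell^{-2}\nabla q_2-\alpha(\ell^{-2}q_1+10\ell^{-3}q_2)\,z,$$

in which the last coefficient has absolute value at most $\ell^{-2}$.

The minimax theorem was used in the following special form.

**Theorem A.1 (Sion [21])** *Let $B$ and $W$ be nonempty convex subsets of finite-dimensional spaces, with $B$ compact. If $f:B\times W\to\mathbb R$ is affine in each variable, then*

$$\inf_{x\in B}\sup_{w\in W}f(x,w)=\sup_{w\in W}\inf_{x\in B}f(x,w).$$
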